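\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\KL}{KL}

\title{Model-Free Learning of Zero-Sum Stochastic Games Needs Polynomially More Samples, Even with Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning the min-max value of a two-player zero-sum Markov game from a generative model. A model-free algorithm, such as minimax Q-learning, keeps about as much memory as a Q-table with $n$ entries. For Markov Decision Processes this restriction is now known to cost nothing in worst-case sample complexity. We show that in games it costs a polynomial factor, and we determine the exponent. In average-payoff games with bias span $D$, a model-based method attains accuracy $\eta$ with $\tilde O(nD/\eta^2)$ samples. We give a model-free algorithm that uses $\tilde O(nD^{3/2}/\eta^2)$ samples. We then prove that, for every $\theta>0$ and every sufficiently small inverse power $\eta$ of $D$, all model-free algorithms need $\Omega(nD^{3/2-\theta}/\eta^2)$ samples. The lower bound allows fully adaptive sampling, unlimited computation and almost $1/\eta$ bits of memory per entry. It holds for turn-based games with two actions. Corresponding bounds hold for discounted games whose value function has span $D$.
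\end{abstract}

\section{Introduction}
In a two-player zero-sum Markov game, one agent maximizes and the other minimizes the payoff accumulated along a jointly controlled Markov chain. If the transition probabilities are known, the min-max value is computed by Shapley's iteration \cite{shapley}. If only samples are available, a \emph{model-based} method stores them and solves the empirical game. A \emph{model-free} method, such as minimax Q-learning \cite{littman}, uses each sample to update a table and then discards it. Following \cite{strehl,jin}, we call an algorithm model-free if its memory is nearly linear in the size $n$ of the Q-table.

In \cite{dkb}, Diddigi, Kamanchi and Bhatnagar accelerate minimax Q-learning by successive relaxation, and they leave its sample complexity for future work. We study the question behind such accelerations: how few samples can \emph{any} model-free algorithm use, and can it match a model-based one?

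For Markov Decision Processes (MDPs), this comparison goes back to \cite{kearns}. In \cite{azar}, the optimal discounted rate is obtained by a model-based method, and in \cite{sidford18,jin} model-free methods match it at high accuracy. For average payoff, the optimal rate is $\tilde\Theta(nD/\eta^2)$, where $D$ is the span of the bias and $\eta$ the accuracy \cite{zc24}. Optimal model-free methods have recently been given in \cite{zc26,homog}. For discounted games, variance-reduced methods are analyzed in \cite{sidford20} and model-based methods in \cite{zhang,yan}, and they attain the same dependence on the horizon at high accuracy.

We now discuss known separations. In \cite{sun}, model-free methods are separated from model-based ones under function approximation, by restricting what the learner observes. In \cite{tu}, particular algorithms are compared on linear-quadratic control. Memory lower bounds such as \cite{shamir,raz} concern a stream that the learner does not control. A generative model is more powerful, since the learner can return at will to any part of the game. To our knowledge, no polynomial separation was known for tabular games in this model.

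The contributions of the paper are as follows. Here $H$ is the effective horizon, $D$ bounds the span of the value function, and $\eps$ is the accuracy.
\begin{itemize}
\item We give a model-free algorithm that uses $\tilde O(nH^2(D/\eps^2+\sqrt D/\eps))$ samples, and we show that the empirical game needs only $\tilde O(nH^2D/\eps^2)$ (Theorems \ref{thm:free} and \ref{thm:based}).
\item Our main result is that at $\eps=D/200$, with $H$ a sufficiently large power of $D$, every adaptive learner with $nH^{1-\theta}$ bits needs $nH^2/D^{1/2+\theta}$ samples (Theorem \ref{thm:main}).
\item We deduce that for average-payoff games the exponent of $D$ in the leading $1/\eta^2$ term is exactly $3/2$ for model-free learning, against $1$ for model-based learning (Corollary \ref{cor:avg}).
\end{itemize}
We note that several ingredients come from elsewhere. The algorithm adapts the truncation and recursive variance reduction of \cite{jin}. The lower bound uses the hidden biased coordinate of \cite{shamir}, the bounded-storage idea of \cite{maurer}, cheat sheets \cite{abk,akk}, coset coding \cite{ow}, and the difficulty of computing a parity of approximate majorities \cite{bb,bgkw}. Our contribution is to realize these inside one game and to analyze them against an adaptive learner.

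\section{Background and Preliminaries}
A game is a tuple $(S,U,V,p,r,\alpha)$ with finite sets of states and actions, transition law $p(\cdot|i,u,v)$, payoffs $r(i,u,v)\in[-1,1]$ and discount factor $\alpha\in(0,1)$. Put $n=|S||U||V|$ and $H=1/(1-\alpha)$. For $f\in\mathbb R^S$, let $Pf$ and $\Var f$ be the tables of means and variances of $f$ at the next state. The min-max value $J^*$ is the unique solution of
\begin{equation}\label{eq:shapley}
J(i)=\val[(r+\alpha PJ)(i)],\qquad i\in S,
\end{equation}
where $\val$ is the value of a matrix game. The map $\val$ is monotone, and $\val[aA+k]=a\val[A]+k$ for $a\ge0$. We write $\|\cdot\|$ for the max-norm, $\spn f=\max f-\min f$, and $\clamp(x;a,b)=\max(a,\min(x,b))$. Throughout, $D$ is a known integer with $1\le D\le H$ and $\spn J^*\le D$. The notation $\tilde O$ hides logarithmic factors.

A \emph{learner with $M$ bits} knows everything except $p$. It has an $M$-bit state, a clock and a read-only random seed. At each of $T$ steps it chooses a triple $(i,u,v)$, receives an independent sample from $p(\cdot|i,u,v)$, and updates its state. It then produces its output. The choices, updates and output are arbitrary functions of what it holds. The algorithms of \cite{littman,dkb}, run with logarithmic precision, are learners with $\tilde O(n)$ bits.

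\section{The Proposed Algorithm}
Fix $\eps\in(0,H]$ and a failure probability $\zeta\in(0,1)$, and put $\iota=\ln(24nH^2/(\eps\zeta))$. Let $\trim f=\min(f,\min f+D)$. Algorithm \ref{alg} moves its iterate by at most $\sigma$ per step. It estimates $PJ_t$ afresh every $\lceil\sqrt D/\sigma\rceil$ steps and tracks the increments in between. Every sample mean is computed for each triple from new samples.

\begin{algorithm}[ht]
\caption{Restarted truncated minimax Q-learning}\label{alg}
\begin{algorithmic}[1]
\State $J\gets0$, $\sigma\gets1$
\While{$\sigma H>\eps$}
\State $N_0\gets\lceil10^5\iota D/\sigma^2\rceil$, $N_2\gets\lceil\sqrt D/\sigma\rceil$, $N_1\gets\lceil10^5\iota N_2\rceil$, $J_0\gets J$
\For{$t=0,\dots,\lceil2H\rceil-1$}
\If{$N_2$ divides $t$}
\State $G\gets$ mean of $J_t$ over $N_0$ samples
\Else
\State $G\gets G+{}$mean of $J_t-J_{t-1}$ over $N_1$ samples
\EndIf
\State $Q_t\gets r+\alpha G$
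\State $J_{t+1}\gets\trim\clamp(\val[Q_t];J_t-\sigma,J_t+\sigma)$
\EndFor
\State $J\gets J_{\lceil2H\rceil}$, $\sigma\gets\sigma/2$
\EndWhile
\State \textbf{return} $J$
\end{algorithmic}
\end{algorithm}

\begin{remark}
We round $\val[Q_t]$ to a multiple of the largest power of two not exceeding $\eps/(100H)$. All iterates then lie on this grid, and each entry of $G$ is stored as two integer sums. The algorithm therefore uses $O(n\iota)$ bits.
\end{remark}

\section{Convergence Analysis}
Let $0<\kappa\le1/(2D)$ and $\spn f\le D$. By Bernstein's inequality, an $N$-sample mean $\hat Pf$ satisfies, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:bern}
|\hat Pf-Pf|\le\frac\kappa2\Var f+\frac{2\iota}{\kappa N}.
\end{equation}
We therefore first study the operators $\T^\pm f=\val[r+\alpha(Pf\pm\kappa\Var f)]$.

\begin{lemma}\label{lem:comp}
The operators $\T^\pm$ are monotone on $\{\spn f\le D\}$, and $\T^\pm(f+k)=\T^\pm f+\alpha k$. There are $f^\pm$ with $\spn f^\pm\le D$ and $\|f^\pm-J^*\|\le\kappa D^2$ such that
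\[
\T^+f^+\le f^++5\kappa D,\qquad \T^-f^-\ge f^--5\kappa D .
\]
\end{lemma}
\begin{proof}
The partial derivatives of $Pf\pm\kappa\Var f$ are $p(j|\cdot)(1\pm2\kappa(f(j)-Pf))\ge0$, which gives monotonicity. The identity for constants is immediate.

Let $x=J^*-\min J^*\in[0,D]^S$, $f^+=J^*-\kappa x^2$ and $Q^*=r+\alpha PJ^*$. The map $x\mapsto x-\kappa x^2$ is $1$-Lipschitz on $[0,D]$, so $\spn f^+\le D$ and $\Var f^+\le\Var x$. Using $(1-\alpha)D\le1$,
\[
r+\alpha(Pf^++\kappa\Var f^+)\le Q^*-\alpha\kappa(Px)^2\le Q^*-\kappa(Px)^2+\kappa D.
\]
At state $i$ we have $(Px)^2\ge x(i)^2+2x(i)(Px-x(i))$ and $Px-x(i)\ge Q^*-J^*(i)-2$. Hence the right side is at most
\[
f^+(i)+(1-2\kappa x(i))(Q^*-J^*(i))+5\kappa D.
\]
Now apply $\val$ and use $\val[Q^*(i)]=J^*(i)$. Negating the payoffs and exchanging the agents gives $f^-$.
\end{proof}

\begin{theorem}\label{thm:free}
With probability at least $1-\zeta$, Algorithm \ref{alg} returns $J$ with $\|J-J^*\|\le\eps$. It uses $O\big(n\iota H^2(D/\eps^2+\sqrt D/\eps)\big)$ samples.
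\end{theorem}
\begin{proof}
We show that a pass of the outer loop reduces the error bound $\sigma H$ to $\sigma H/2$. Put $\kappa=\sigma/(100D)$. The map $\trim$ is monotone, commutes with adding constants, and fixes vectors of span at most $D$. Thus $\|J_{t+1}-J_t\|\le\sigma$.

If $t_0\le t$ is the last restart, then $\|J_t-J_{t_0}\|\le\sqrt D$, so $\Var J_{t_0}\le2\Var J_t+2D$. By \eqref{eq:bern}, the error at the restart is at most $\kappa\Var J_t+0.012\sigma$. The error of the increments is a martingale with at most $N_1N_2$ terms, each bounded by $2\sigma/N_1$. By Azuma's inequality it is at most $0.01\sigma$ with probability $1-2e^{-\iota}$. By the choice of $\iota$, all these bounds hold simultaneously with probability $1-\zeta$. Including the rounding,
\[
\T^-J_t-0.04\sigma\le\val[Q_t]\le\T^+J_t+0.04\sigma .
\]
By Lemma \ref{lem:comp}, if $f^--e\le J_t\le f^++e$, then $J_{t+1}$ satisfies the same bounds with $\max(e-\sigma,\alpha e+0.09\sigma)$ in place of $e$. By induction we may take
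\[
e=\sigma H\big(0.18+0.83(1-1/(2H))^t\big).
\]
At $t=\lceil2H\rceil$ this gives $\|J_t-J^*\|\le e+\kappa D^2\le\sigma H/2$. The pass uses $O(\iota(D/\sigma^2+H\sqrt D/\sigma))$ samples per triple. Summing over $\sigma>\eps/H$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:based}
With $O(n\iota H^2D/\eps^2)$ samples, divided equally among the triples, the value $\hat J$ of the empirical game satisfies $\|\hat J-J^*\|\le\eps$ with probability at least $1-\zeta$.
\end{theorem}
\begin{proof}
Take $\kappa=\eps/(20DH)$ and $N=\lceil8\iota H/(\kappa\eps)\rceil$, and apply \eqref{eq:bern} to the fixed vectors $f^\pm$. By Lemma \ref{lem:comp}, the empirical Bellman operator maps $f^+$ to at most $f^++\eps/(2H)$. Hence $\hat J\le f^++\eps/2\le J^*+\eps$. The other bound is symmetric.
\end{proof}

\section{A Family of Hard Games}\label{sec:family}
We first describe the idea. The game has about $\sqrt D$ stages, which share the same random transitions. Each stage biases a few of these transitions along a secret key. Given the key, finding the biases takes nearly $nH^2/D$ samples and reveals the next key. A learner that stores its samples pays this price once. We will show that a learner with little memory pays it at every stage.

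An adaptive learner has three possible shortcuts. It could sample only a small part of a long random walk, visit only the states that matter to the current stage, or guess a key early. The trees, cheat sheets and tables below rule these out, respectively.

Fix $\theta\in(0,1)$ and a multiple $q$ of $6$ with $q^{\theta/14}\ge48$. Let $L=q^d$ be the largest power of $q$ with $2000L^2\le D$, and put
\[
K=L,\qquad \delta=D/H,\qquad \varphi=D^{-\theta/7},\qquad \rho_0=\delta/\varphi,\qquad \rho=\rho_0/L .
\]
Then $48^d\le\varphi^{-1/4}$. We assume $D^{\nu_0}\le H\le D^\nu$, where $\nu_0=\nu_0(\theta)$ is fixed in \eqref{eq:nu}. Asymptotic notation refers to $D\to\infty$, with constants depending on $\theta$ and $\nu$. A quantity is \emph{negligible} if it is eventually below every inverse power of $D$. Bits are written as signs, with $+1$ meaning true.

\subsection{Trees and boxes}
Let $\Gamma=e^46^{q/6}$ and $W=\lceil2\Gamma\ln(4q)\rceil$. A \emph{tree} has height $d$. Each internal vertex has $2W$ \emph{lanes} $(i,\sigma)$, where $1\le i\le W$ and $\sigma=\pm1$. Each lane has one child for every integer $u\in(-q,q)$. At the root, $W$ is replaced by $W\lceil\ln^2D\rceil$.

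A vertex with label $z=\pm1$ labels its children as follows, using new randomness. Draw uniform signs $\xi_i$ subject to $\prod_i\xi_i=z$. In each lane, choose a uniform set of $q/3$ residues modulo $q$. Child $u$ of lane $(i,\sigma)$ receives $-\sigma\xi_i$ if its residue was chosen, and $\sigma\xi_i$ otherwise.

To \emph{probe} a leaf is to read its label. A leaf is \emph{exposed} if it has been probed. An internal vertex with $2W'$ lanes is exposed if at least $W'q/12$ of its children are. This is at least a $1/48$ fraction of them. Exposing a root therefore requires probing at least a $48^{-d}$ fraction of its leaves.

\begin{lemma}\label{lem:tree}
Fix a set of probed leaves and their answers. Let $f(z)$ be the probability of these answers given root label $z$. If the root is not exposed, then $f(z)\le e^{\gamma}f(-z)$ for both $z$, where $\gamma=4(4q)^{-\ln^2D}$ is negligible.
\end{lemma}
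\begin{proof}
We show by induction that the corresponding ratio is at most $e^{1/q}$ at every unexposed vertex below the root. This is clear for leaves.

At an unexposed internal vertex, at least $W/2$ indices $i$ have fewer than $q/6$ exposed children in their two lanes. Let $f_i(\xi_i)$ be the probability of the answers below these two lanes. Their unexposed children affect it by a factor of at most $e^4$ in total. The labels of their exposed children are determined by the signs of fewer than $q/6$ residue classes. Under either value of $\xi_i$, each such sign pattern has probability between $6^{-q/6}$ and $1$. Thus $f_i(\xi)\le\Gamma f_i(-\xi)$ for these indices.

For every $i$, write $f_i(\xi)=a_i(1+\xi b_i)$ with $|b_i|\le1$. Then
\[
f(z)=\Big(1+z\prod_ib_i\Big)\prod_ia_i,\qquad
\Big|\prod_ib_i\Big|\le(1-1/\Gamma)^{W/2}\le\frac1{4q}.
\]
This proves the induction step. At the root the last bound is $(4q)^{-\ln^2D}$.
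\end{proof}

Let $c$ be the power of two in $[K,2K)$, and put $\beta=2\log_2c$, $B=(\beta+1)c^2$ and $\lambda=4B^2$. By the Gilbert--Varshamov bound, there is a binary $\lambda\times10\lambda$ matrix all of whose nonzero row combinations have weight greater than $\lambda$.

A \emph{box} consists of $10\lambda$ trees. To store a $\lambda$-bit message in it, take as root labels a uniform preimage of the message under this matrix. Each message bit is then a product of root labels, and any $\lambda$ root labels are uniform whatever the message. A box is \emph{open} if more than $\lambda$ of its roots are exposed. This depends only on which leaves have been probed.

There are $2B$ boxes. Their total number $F$ of leaves is at most a power of $D$ depending only on $\theta$. We fix $\nu_0$ so large that
\begin{equation}\label{eq:nu}
D^{10}F\le H^{\theta/2}.
\end{equation}

\begin{lemma}\label{lem:box}
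Suppose two assignments of messages differ only on a set $\mathcal D$ of boxes. Run any adaptive probing procedure, and stop it when it requests a probe that would open a box of $\mathcal D$. The two laws of the stopped run are at negligible total variation distance.
\end{lemma}
\begin{proof}
In an unopened box, the labels of the exposed roots are uniform under both messages. By Lemma \ref{lem:tree}, every other root affects the likelihood by a factor of at most $e^\gamma$. The two probabilities of any stopped run are therefore within a factor $e^{20B\lambda\gamma}$.
\end{proof}

\subsection{Stages and cheat sheets}
Each stage $k=1,\dots,K$ has its own labelling of all $F$ leaves, and it \emph{uses} at most $\beta c+1$ boxes. Since $K(\beta c+1)\le B$, at least $B$ boxes always remain unused. The \emph{layout} of stage $k$ arranges the first $B$ boxes not used by earlier stages into $\beta$ grids of size $c\times c$, and $c^2$ \emph{cells} indexed by $\{\pm1\}^\beta$. Leaves outside the layout receive label $-1$.

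Make the following choices uniformly and independently: a \emph{marked} box in every row of every grid, a \emph{special} row in every grid, and an index $\chi\in\{\pm1\}^\beta$. Unmarked grid boxes store $+1$ and marked ones store $-1$, except that the marked box in the special row of grid $i$ stores $\chi_i$. Thus $\chi_i$ is the OR, over the rows of grid $i$, of the AND of the row.

Call cell $\chi$ the \emph{true cell}. The stage uses the true cell. In grid $i$ it also uses the special row if $\chi_i=1$, and the marked boxes if $\chi_i=-1$. The true cell stores the message $\mu_k$, which consists of
\begin{itemize}
\item the indicator vector of the boxes used by stage $k$;
\item the incidence matrix of the layout of stage $k+1$;
\item an independent uniform \emph{pointer} $\pi_{k+1}$ of $O(\log^2D)$ bits, described below. For $k=K$ it is replaced by a uniform sign $z^*$.
\end{itemize}
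The other cells store a fixed blank message, and all messages are padded to $\lambda$ bits. The public message $\mu_0$ contains the first layout and a fixed pointer $\pi_1$.

\begin{lemma}\label{lem:sheet}
Fix the earlier stages. For any procedure that probes the labels of stage $k$, the true cell is among the first $c^2/\beta^4$ boxes opened with probability $o(1)$.
\end{lemma}
\begin{proof}
Enlarge the event by also counting the marked boxes of the special rows. By Lemma \ref{lem:box}, we may bound its probability in the assignment where all marked boxes store $-1$ and all cells are blank. There the run is independent of $\chi$ and of the special rows. The probability is thus at most $\beta^{-4}+\E X/c$, where $X$ counts the marked boxes among the first $c^2/\beta^4$ opened.

At most $c/\beta^2$ rows contain more than $c/\beta^2$ of these opened boxes. In a given row, the mark is among the first $c/\beta^2$ boxes opened with probability at most $2/\beta^2$. Indeed, Lemma \ref{lem:box} allows us to replace its message by $+1$, after which the run is independent of its position. There are $\beta c$ rows, so $\E X/c\le\beta^{-2}+2/\beta=o(1)$.
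\end{proof}

\subsection{Tables, keys and gates}
Put $t=\lceil H^5\rceil$ and $s=\lceil4\log_2D\rceil$. Let $b$ and $m_0$ be the least powers of two that are at least $H^{1-\theta/2}$ and $H^{20}$, and let $m=\lceil4Kstm_0/F\rceil$.

Each stage has $s$ \emph{tables} of independent uniform signs, each with $m_0b$ rows and $4t$ columns. The pointer $\pi_k$ names one row in each table of stage $k$. These rows together form the \emph{key} $w_k\in\{\pm1\}^{4st}$. The keys are distinct with probability $1-o(1)$.

For a set $x$ of coordinates, let $w^x=\prod_{j\in x}w(j)$. By Hoeffding's inequality and a union bound, there is a multiset $\X$ of $O(st^3)$ such sets with
\begin{equation}\label{eq:bias}
\big|\E_{x\in\X}\,w^x\tilde w^x\big|\le1/t\qquad\text{for all }w\ne\tilde w .
\end{equation}

The only unknown transitions are \emph{gates}, which output a pair $(x,y)$ with $y=\pm1$. They are of two kinds.

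\emph{Table gates.} Each column of each table has $m_0$ gates. Write its entries as $\Theta(i,j)$, where $1\le i\le m_0$ and $j\in\{0,1\}^{\log_2b}$. At gate $i$, the vector $x\in\{0,1\}^{\log_2b}$ is uniform and
\[
\E[y\mid x]=\rho_0\sum_j\Theta(i,j)(-1)^{\langle j,x\rangle}.
\]
This is a valid law because $\rho_0b\le1$ by \eqref{eq:nu}.

\emph{Leaf gates.} Each leaf $e$ has $m$ gates. Choose distinct positions $I_{1,e},\dots,I_{K,e}$ among them uniformly. At every gate, $x$ is uniform on $\X$. If the stage-$k$ label of $e$ is $+1$, then gate $I_{k,e}$ is a \emph{needle of stage $k$}, with $\E[y\mid x]=\rho w_k^x$. All other leaf gates are \emph{null}, with $\E[y\mid x]=0$.

\subsection{The game and its value}
We describe a network of max nodes, min nodes and gates. A max or min node has two successors. A gate moves to a successor indexed by its output. The value of a node is its payoff plus $\alpha$ times the max, min or mean of its successors' values. Payoffs are zero unless stated otherwise.

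Edges leaving max and min nodes may negate the value. To obtain a game, add a twin of every node, with max and min exchanged, the payoff negated and the successors replaced by their twins. A twin has the opposite value, so a negated edge can point to it. The result is a turn-based game with $|U|=|V|=2$. Sampling the twin of a gate is equivalent to sampling the gate.

A constant is an absorbing node. Adding an integer $a$ is done by a path of $|a|$ nodes with payoff $\pm1$. To \emph{clip} is to apply $\clamp(\cdot\,;-D/8,D/8)$. Boolean circuits are evaluated with max, min and negation as OR, AND and NOT, using balanced trees for large fan-in and for products of signs. A number $a$ \emph{represents} the bit $z$ \emph{with strength} $A$ if $za\ge A$. Put
\[
A_k=D/100+20L(K-k),\qquad 0\le k\le K.
\]
There is an \emph{output node} $o_g$ for every tree $g$, and an output node $\hat w_k(j)$ for every column $j$ of the tables of stage $k$. They are wired as follows.

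\emph{1) Messages.} The bits of $\mu_0$ are constants $\pm A_0$. Given the nodes for $\mu_{k-1}$, each root label in the layout of stage $k$ is computed as $\max_g\min(a_g,o_g)$, where $a_g$ is the layout bit that selects tree $g$. Products of these decode the boxes. The OR of ANDs of grid $i$ computes $\chi_i$. Each bit of $\mu_k$ is the OR, over cells $\chi'$, of the AND of ``$\chi'=\chi$'' and the corresponding bit of cell $\chi'$. Let $i_0$ be the node for $z^*$.

\emph{2) Columns.} For column $j$ of stage $k$, let $Z=\clamp(\hat w_k(j);-A_k-10L,A_k+10L)$. Let $(i^*,j^*)$ be the row of its table named by $\pi_k$. Output $(x,y)$ of any gate of this column leads to $\clamp(a_{x,y};Z-1,Z+1)$, where $a_{x,y}$ computes the bit $y(-1)^{\langle j^*,x\rangle}$ from $\mu_{k-1}$. The node $\hat w_k(j)$ is the clip of $\max_i\min(a'_i,\text{gate }i)$, where $a'_i$ computes ``$i=i^*$'' from $\mu_{k-1}$. The circuits $a_{x,y}$ and $a_i'$ are shared by all columns of a table.

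\emph{3) Controls.} For a tree $g$, let $u_k$ be the node of $\mu_k$ which says that stage $k$ uses its box. Put
\[
l_k=\min(u_k,o_g,A_k),\qquad h_k=\max(-u_k,o_g,-A_k).
\]
Let $\hat w_k^x$ be the product circuit for $x\in\X$ applied to the nodes $\hat w_k(j)$. For $y=\pm1$ and $\Delta\ge0$, write $[a]_k=\clamp(y\hat w_k^x;a-\Delta,a+\Delta)$, and define
\begin{equation}\label{eq:control}
C^{K+1}=0,\qquad C^k=\clamp\big(C^{k+1};[l_k]_k,[h_k]_k\big).
\end{equation}
Let $Y_g$ be $C^1$ with $\Delta=0$, and let $C_{g,x,y}$ be $C^1$ with $\Delta=3L$.

\emph{4) Trees.} Every vertex of tree $g$ has an entry node, an upper and a lower exit, and an integer level. The root has level $0$ and exits $Y_g\pm L^2$, and $o_g$ is the clip of its entry.

At a vertex of height $j\ge1$ and level $\ell$, child $u$ of a lane has level $\ell+uq^{j-1}$. Its exits are the entries of children $u\pm1$ of that lane, where positions $\pm q$ stand for the exits of the parent. The entry of the parent is a max--min circuit without negations, of depth logarithmic in the number of lanes, that computes $\prod_i\xi_i$. Its input for the literal ``$\xi_i=\sigma$'' is the entry of child $0$ of lane $(i,\sigma)$.

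The entry of a leaf of level $\ell$ is the clip of $-\rho_0/2$ plus the maximum of its $m$ gates. Output $(x,y)$ of any of these gates leads to
\begin{equation}\label{eq:feature}
\clamp(C_{g,x,y}+L\ell;\ \text{lower exit},\ \text{upper exit}).
\end{equation}

The wiring and payoffs are the same for all games of the family. There are $\Theta(Fm)$ gates. Since $m_0\ge H^{20}$ and $|\X|=O(H^{16})$, the other nodes number $O(Fm)$. Therefore
\begin{equation}\label{eq:size}
n=\Theta(Fm)=\Theta(Kstm_0).
\end{equation}

\begin{lemma}\label{lem:value}
Every game of the family has $\|J^*\|\le D/4$. If the keys are distinct, then $z^*J^*(i_0)>D/200$.
\end{lemma}
\begin{proof}
Every path reaches a clip or a constant after collecting total absolute payoff at most $L^2+3L+2\le D/8$. This gives the first claim. It also shows that discounting changes the equation at each node by at most $\delta$.

Freeze the values that parts 1--3 read from the output nodes at numbers in $[-D/8,D/8]$, solve the remaining equations, and recompute the outputs. The preceding bounds still apply. This defines a contraction whose fixed point is the restriction of $J^*$. We show that it preserves the nonempty closed set given by
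\begin{equation}\label{eq:inv}
z_go_g\ge A_k\ \text{ for $g$ used by stage $k$},\qquad w_k(j)\hat w_k(j)\ge A_k+10L,
\end{equation}
where $z_g$ is the stage-$k$ label of the root of $g$. Assume \eqref{eq:inv}. The circuits for messages and controls are acyclic and have depth $O(D)$. We may therefore evaluate them without discounting, at an error $O(D\delta)=o(1)$.

\emph{Messages.} Suppose that $\mu_{k-1}$ is represented with strength $A_{k-1}$. Then the message of each box used by stage $k$ is represented with strength $A_k$. If $\chi_i=1$, one row of grid $i$ has all its values at least $A_k$. If $\chi_i=-1$, every row has a value at most $-A_k$. Thus $\chi$ is represented with strength $A_k$, whatever the other trees output. Hence so is $\mu_k$.

\emph{Columns.} Here $Z=w_k(j)(A_k+10L)+O(\delta)$, while $a_{x,y}$ and $a'_i$ have strength $A_k+20L-o(1)$. So gate $i^*$ is selected, and its successors have values $Z+y(-1)^{\langle j^*,x\rangle}+O(\delta)$. By orthogonality the new output is $Z+\rho_0w_k(j)+O(\delta\log D)$. This satisfies \eqref{eq:inv}, as $\rho_0=\delta D^{\theta/7}$.

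\emph{Controls.} Let $g$ be used by stage $k$, and write $z=z_g$. For $k'\ne k$ we have $l_{k'}\le-A_{k'}$ and $h_{k'}\ge A_{k'}$. Step $k'$ of \eqref{eq:control} therefore preserves every number of absolute value at most $A_{k'}-\Delta$. In particular $C^{k+1}=0$. If $z=1$ then $l_k=A_k\le h_k$, and if $z=-1$ then $l_k\le h_k=-A_k$. In both cases $C^k=zA_k+\Delta yw_k^x$, and the steps $k'<k$ preserve this number. Hence
\begin{equation}\label{eq:clean}
Y_g=zA_k+O(D\delta),\qquad C_{g,x,y}=zA_k+3Lyw_k^x+O(D\delta).
\end{equation}

\emph{Trees.} First consider a modified tree in which the leaf clips are inactive, and \eqref{eq:feature} leads to the upper exit if $yw_k^x=1$ and to the lower exit otherwise. Under any strategies, the level then moves by $\pm1$ at each gate, with mean at most $\rho$ in absolute value, until it reaches $\pm L$. Its square gains at least $1-2\rho L\ge1/2$ per move in expectation, so the expected number of moves is at most $2L^2$. Each move takes $O(\log D)$ steps.

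Subtracting $zA_k+L\ell$ from the values at level $\ell$ leaves a game with payoffs $O(\rho_0)$ and terminal values $O(D\delta)$. So every value at level $\ell$ is within $O(D\rho_0\log D)\le1$ of $zA_k+L\ell$. By \eqref{eq:clean}, these values also satisfy the equations of the unmodified tree. By uniqueness they are its values.

Define the \emph{excess} of a vertex as the value of its entry minus the mean value of its two exits. At a leaf, the largest mean of $yw_k^x$ over the gates is $\rho$ if the stage-$k$ label is $+1$. Otherwise it lies in $[0,\rho/t]$, by \eqref{eq:bias}. The exits differ by $2L+O(1)$. A leaf with label $z'$ therefore has excess $z'\rho_0/2+O(\rho+\delta\log D)$.

Now consider a lane whose children have excesses $e_u$. Solving the difference equation shows that the entry of child $0$ exceeds the mean of the parent's exits by $\sum_u(q-|u|)e_u$. Each residue class modulo $q$ has total weight exactly $q$ in this sum. The weighted sum of the labels in lane $(i,\sigma)$ is thus $\sigma\xi_iq^2/3$. The max--min circuit returns one of its inputs, and that input lies above the mean of the exits exactly when $\prod_i\xi_i=1$. By induction, a vertex of height $j$ and label $z'$ has excess
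\[
q^{2j}\big(z'\,3^{-j}\rho_0/2+O(\rho+\delta\log D)\big).
\]
The constant is uniform in $j$ because the new errors form a geometric series. The error is of smaller order than the main term because $3^d\le\varphi^{-1/4}$, which justifies the signs used in the induction.

At the root, the excess has sign $z$ and size $\Omega(D\delta\varphi^{-3/4})$. This exceeds the error in \eqref{eq:clean}, so the new $o_g$ satisfies \eqref{eq:inv}. Therefore $J^*$ satisfies \eqref{eq:inv}, and the paragraph on messages gives $z^*J^*(i_0)\ge A_K-o(1)$.
\end{proof}

\section{Relation between Model-free and Model-based Learning}
We now show that a stage is invisible to a learner with little memory until its pointer has been read. For this purpose, we first state the reverse hypercontractive inequality of Borell, in the two-function form of \cite{morss}.

\begin{theorem}[\cite{morss}]\label{thm:rh}
Let $y,y'$ be uniform on $\{\pm1\}^j$, with independent coordinate pairs and $\E y_iy_i'=\rho\in(0,1)$. For $f,g\ge0$ we have $\E f(y)g(y')\ge\|f\|_{1-\rho}\|g\|_{1-\rho}$, where $\|f\|_a=(\E f^a)^{1/a}$.
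\end{theorem}

Below, $\KL$ denotes relative entropy with respect to the uniform law. For a density $f$, Jensen's inequality gives $\ln\|f\|_{1-\rho}\ge-\frac{\rho}{1-\rho}\KL(f)$ and $\KL(f)\le\ln\E f^2$.

\begin{lemma}\label{lem:list}
Let $(x_i,y_i)_{i\le j}$, with $j\le t$, have any law on $(\X\times\{\pm1\})^j$, of relative entropy $\Delta$. Put $\Lambda(w)=\E\prod_i(1+\rho y_iw^{x_i})$. Then fewer than $2^t$ keys $w$ satisfy $\Lambda(w)<e^{-2\rho(\Delta+2)}$.
\end{lemma}
\begin{proof}
Let $w$ be uniform on any set of at least $2^t$ keys. Given $\mathbf x=(x_i)$, let $f_{\mathbf x}$ be the conditional density of $(y_i)$, and let $g_{\mathbf x}$ be the density of $(w^{x_i})$. For uniform $\mathbf x$ and an independent copy $\tilde w$ of $w$, \eqref{eq:bias} gives
\[
\E_{\mathbf x}\|g_{\mathbf x}\|_2^2=\E_{w,\tilde w}\big(1+\E_xw^x\tilde w^x\big)^j\le1+e<4 .
\]
Let $\Delta'$ be the relative entropy of the given law of $\mathbf x$. Under that law, $\E\KL(f_{\mathbf x})=\Delta-\Delta'$. The variational formula for relative entropy gives $\E\KL(g_{\mathbf x})\le\E\ln\|g_{\mathbf x}\|_2^2\le\Delta'+\ln4$. By Theorem \ref{thm:rh} and Jensen's inequality,
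\[
\ln\E_w\Lambda(w)\ge-\frac\rho{1-\rho}(\Delta+\ln4)\ge-2\rho(\Delta+2).
\]
Hence the set contains a key with $\Lambda(w)\ge e^{-2\rho(\Delta+2)}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Consider the tables $\Theta$ of one stage, a uniform pointer $\pi$ with key $w$, and $F$ disjoint groups of at least $m/2$ leaf gates. Let $I=(I_e)$ consist of one uniform position in each group, all choices being independent. In the null experiment, every leaf gate is null. In the planted experiment, $I_e$ is a needle with key $w$ for each $e$ in a fixed set. A learner with $M'\le2nH^{1-\theta}$ bits makes at most $KFm/\rho^2$ queries to these gates and to the gates of $\Theta$. Then the two laws of (final state, $\Theta,\pi,I$) are at total variation distance $O(D^{-2}\log D)$.
\end{lemma}
\begin{proof}
Fix the seed, and cut time into blocks of $T_0=\lfloor m_0t/(4\rho_0^2)\rfloor$ queries. There are $O(K^2L^2s)=O(D^2\log D)$ blocks. Consider the hybrids in which the needles are absent before a given block and present from that block on. Adjacent hybrids differ in a single block, which starts from a state $v$ of the null experiment. It suffices to show that this block changes the law of (state, $\Theta,\pi,I$) by $O(D^{-4})$.

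Give each gate a tape of $T_0$ independent samples for the block, and let $Z$ be the tapes of the leaf gates. Let the record $\Pi$ consist of $v$, the state at the end of the block, the number of queries to each gate, and the table samples read. A record occurs exactly when the initial state and the table tapes agree with it and $Z$ lies in a certain set $E_\Pi$. This set depends only on the tape entries that $\Pi$ declares read. The likelihood ratio of $(\Pi,\Theta,\pi,I)$ is therefore
\[
\Lambda(w)=\E\Big[\prod_i(1+\rho y_iw^{x_i})\ \Big|\ Z\in E_\Pi\Big].
\]
Here $Z$ is uniform, and the product is over the $j=j(\Pi,I)$ entries read at the needles. Let $\Delta=\Delta(\Pi,I)$ be the relative entropy of these entries given $Z\in E_\Pi$. We must bound $\E(1-\Lambda(w))_+$ in the null experiment, in which $I$, $\pi$ and $(\Pi,\Theta)$ are independent.

Each gate belongs to $I$ with probability at most $2/m$. So $\E j\le2T_0/m\le H^3$, and $\Pr(j>t)\le H^{-2}$.

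Given $v$ and the table tapes, the sets $E_\Pi$ partition the range of $Z$ into at most $2^{M'}(T_0+1)^n$ parts. Hence $\E\KL(Z\mid E_\Pi)\le M'+n\ln(T_0+1)$. Expand $\KL(Z\mid E_\Pi)$ over the gates by the chain rule. By convexity, $\Delta$ is at most the sum of the terms indexed by $I$. Using \eqref{eq:nu} and \eqref{eq:size},
\[
\rho\,\E\Delta\le\frac{2\rho}m\big(M'+n\ln(T_0+1)\big)=O(\rho FH^{1-\theta})=O(D^{-4}).
\]
If $j\le t$, Lemma \ref{lem:list} gives a list of fewer than $2^t$ keys, determined by $(\Pi,I)$, outside which $1-\Lambda(w)\le2\rho(\Delta+2)$. If $j>t$, take the empty list. It remains to bound the probability that $w$ is listed.

Call a row of the $i$th table \emph{listed} if it is the $i$th part of a listed key. Let $\mathcal B$ be the event that some table has at least half of its $R=m_0b$ rows listed. Outside $\mathcal B$, the pointer names $s$ listed rows with probability at most $2^{-s}\le D^{-4}$.

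To bound $\Pr(\mathcal B)$, start the block from a fixed state, with $\Theta$ uniform. If the table gates returned uniform samples, the list would be independent of $\Theta$. The probability of $\mathcal B$ would then be at most $s2^R(2^{t-4t})^{R/2}\le s2^{-tR}$. Relative to that experiment, the likelihood ratio of the true table samples has second moment at most $(1+b\rho_0^2)^{T_0}\le e^{tR/4}$. By the Cauchy--Schwarz inequality and a union bound over the initial states,
\[
\Pr(\mathcal B)\le2^{M'}\sqrt s\,2^{-tR/4}.
\]
This is negligible, since $M'/(tR)=O(KsH^{-\theta/2})=o(1)$.
\end{proof}

We next define an \emph{ideal experiment}, in which the needles of stage $k$ act as null gates until a time $\tau_k$, with $\tau_1=0$. Let $N=\lfloor\varphi^2/\rho^2\rfloor$. The laws of $N$ samples from a needle and from a null gate have chi-square divergence $(1+\rho^2)^N-1\le2\varphi^2$, and so total variation distance at most $\varphi$.

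At time $\tau_k$, draw for each leaf $e$ a null tape and a tape of a needle with key $w_k$, each of length $N$, coupled so that they differ with probability at most $\varphi$. The next $N$ samples of gate $I_{k,e}$ come from the tape that matches the stage-$k$ label of $e$. Later samples are drawn from its true law.

If the two tapes differ, we say that $e$ is probed at time $\tau_k$, such leaves being taken in a fixed order. Otherwise $e$ is probed when the learner requests the $(N+1)$st sample of $I_{k,e}$ after $\tau_k$. The labels of stage $k$ are consulted only through probes. Let $\tau_{k+1}$ be the moment at which a probe is requested that would open the true cell of stage $k$, or $\infty$ if this never happens.

\begin{lemma}\label{lem:ideal}
For a learner with at most $nH^{1-\theta}$ bits and $KFm/\rho^2$ queries, the laws of (output, $z^*$) in the real and ideal experiments are at distance $o(1)$.
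\end{lemma}
\begin{proof}
Let experiment $k$ treat stages $1,\dots,k$ ideally, with the needles of later stages present from the start. Experiment $1$ has the real law and experiment $K$ is ideal. Experiments $k-1$ and $k$ differ only in whether the needles of stage $k$ are present before $\tau_k$.

Modify both as follows. Until $\tau_k$, answer probes of the true cell of stage $k-1$ from an encoding in which $\pi_k$ is replaced by a fixed string. At $\tau_k$, redraw the labels of that cell from their correct law, conditional on the answers given. By Lemma \ref{lem:box}, this changes each experiment negligibly.

Now condition on the seed, the coupled tapes of stages before $k$, and all hidden variables other than the tables of stage $k$, the pointer $\pi_k$ and the positions $I_{k,e}$. These three remain independent and uniform, each position ranging over the $m-K+1$ gates not taken by other stages.

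Up to $\tau_k$, the experiment is then a learner of the kind in Lemma \ref{lem:hide}. It simulates all other gates itself and freezes at $\tau_k$. Besides the original state, it stores only the times $\tau_j$ and the query counts at the positions of earlier stages, which take $O(KF\log H)$ bits. Its frozen state, the tables, $\pi_k$ and the positions determine the law of the rest of the run, in the same way in both experiments. Their distance is therefore $O(D^{-2}\log D)$. Summing over $k$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $T_1=\varphi^2NmF$. In the ideal experiment, $\Pr(\tau_{k+1}<\tau_k+T_1)=o(1)$, uniformly in $k$.
\end{lemma}
\begin{proof}
Condition on the tables, the earlier stages and the run up to $\tau_k<\infty$. Follow the run until $\min(\tau_{k+1},\tau_k+T_1)$. The needles of later stages are absent, so this is a randomized procedure that probes the labels of stage $k$. Call a gate \emph{heavy} once it has been queried more than $N$ times in this period. A probed leaf $e$ is of one of three kinds.
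\begin{itemize}
\item Its two tapes differ. The expected number of such leaves is at most $\varphi F$.
\item More than $\varphi m$ of its gates become heavy. There are at most $T_1/(N\varphi m)=\varphi F$ such leaves.
\item Its tapes agree, and $I_{k,e}$ is among its first $\varphi m$ heavy gates. Until that moment, the run coincides with the run in which $I_{k,e}$ stays null and $e$ is never probed. The latter run is independent of $I_{k,e}$, so this case has probability at most $2\varphi$.
\end{itemize}
The expected number of probes is thus at most $4\varphi F$. Opening a box takes at least $48^{-d}F/(20B)$ probes inside it. The expected number of opened boxes is therefore at most $80\varphi^{3/4}B=o(c^2/\beta^4)$. Markov's inequality and Lemma \ref{lem:sheet} complete the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is $\nu_0$ such that the following holds for every $\nu\ge\nu_0$, all sufficiently large $D$, and $D^{\nu_0}\le H\le D^\nu$. There is a family of turn-based games with common $(S,U,V,r,\alpha)$, with $|U|=|V|=2$, $n\le H^{O(1)}$ and $\spn J^*\le D$, and a state $i_0$, with this property. If a learner with at most $nH^{1-\theta}$ bits estimates $J^*(i_0)$ within $D/200$ with probability at least $2/3$ on every game of the family, then its number of samples satisfies
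\[
T\ge\frac{nH^2}{D^{1/2+\theta}} .
\]
\end{theorem}
\begin{proof}
Draw the game as in Section \ref{sec:family}. By Lemma \ref{lem:value}, the sign of the estimate equals $z^*$ with probability at least $2/3-o(1)$.

Suppose $T<KT_1/2$. By Lemma \ref{lem:slow} and Markov's inequality, with probability $1-o(1)$ fewer than half of the stages have $\tau_{k+1}<\tau_k+T_1$. In that case $\tau_{K+1}>T$. The bit $z^*$ occurs only in the true cell of stage $K$. By Lemma \ref{lem:box}, the learner therefore guesses it with probability at most $1/2+o(1)$ in the ideal experiment. By Lemma \ref{lem:ideal}, the same holds in the real one, a contradiction. Hence
\[
T\ge\frac{KT_1}2=\Omega\Big(\frac{nL\varphi^4}{\rho^2}\Big)=\Omega\Big(\frac{nL^3\varphi^6}{\delta^2}\Big)=\Omega\Big(\frac{nH^2}{D^{1/2+6\theta/7}}\Big).\qedhere
\]
\end{proof}

At this accuracy, Theorem \ref{thm:free} uses $\tilde O(nH^2/\sqrt D)$ samples and Theorem \ref{thm:based} uses $\tilde O(nH^2/D)$. Thus Algorithm \ref{alg} is optimal among model-free algorithms up to $\tilde O(D^\theta)$. In particular, no choice of relaxation parameter, step-sizes or sampling rule lets minimax Q-learning match the model-based rate.

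\begin{remark}
The lower bound also applies to learning policies. Add a state at which agent 1 chooses between $i_0$ and its twin. By Lemma \ref{lem:value}, a policy that is $D/400$-optimal there reveals $z^*$.
\end{remark}

\subsection{Extension to the average-payoff setting}
An average-payoff game has \emph{bias span at most $D$} if $g+h(i)=\val[(r+Ph)(i)]$ for all $i$, for a scalar $g$ and a vector $h$ with $\spn h\le D$. Its value is then $g$.

\begin{corollary}\label{cor:avg}
Consider estimating $g$ within $\eta\le1$, with probability at least $2/3$, in games with bias span at most $D$.
\begin{enumerate}
\item Without a memory restriction, $\tilde O(nD/\eta^2)$ samples suffice.
\item With $\tilde O(n)$ bits, $\tilde O(nD^{3/2}/\eta^2)$ samples suffice.
\item Let $\theta,\nu_0,\nu$ be as in Theorem \ref{thm:main}, let $D$ be large, and let $D^{-\nu}\le\eta\le D^{-\nu_0}$. For some $n$ polynomial in $D$, every learner with $n\eta^{-(1-\theta)}$ bits needs $\Omega(nD^{3/2-\theta}/\eta^2)$ samples.
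\end{enumerate}
\end{corollary}
\begin{proof}
For 1) and 2), shift $h$ so that $\|h\|\le D/2$, and discount with $H=2D/\eta$. The vector $Hg+h$ satisfies \eqref{eq:shapley} up to $D/(2H)$, so it is within $D/2$ of $J^*$. Hence $\spn J^*\le2D$ and $\|J^*/H-g\|\le\eta/2$. Apply Theorems \ref{thm:based} and \ref{thm:free} with $\eps=D$.

For 3), take $H=D/(200\eta)$ in Theorem \ref{thm:main}, with $\nu+1$ in place of $\nu$. Replace each transition by a move to $i_0$ with probability $1-\alpha$. By \eqref{eq:shapley}, the new game has $h=J^*$ and $g=J^*(i_0)/H$. Each of its samples can be simulated from one sample of the discounted game.
\end{proof}

\section{Conclusions}
We have shown that the memory restriction defining model-free learning costs a polynomial factor in two-player zero-sum Markov games, even when the learner chooses every sample adaptively. For average payoff, the factor is $\sqrt D$ up to an arbitrarily small power of $D$, and it multiplies the leading term of the sample complexity. A restarted form of minimax Q-learning attains the resulting rate. Our upper bounds assume that $D$ is known, and our lower bound requires the horizon to be a large power of $D$. The adaptive model-free sample complexity of discounted games with $D$ comparable to $H$ and $\eps$ larger than $\sqrt H$ is not determined here.

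\end{document}
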